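\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\pr}{\mathrm{pr}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{slem}{Lemma}
\renewcommand{\theslem}{S\arabic{slem}}

\title{The essential number of basis functions for smoothing splines\\
via scrambled space-filling designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Space-filling basis selection restricts a smoothing spline to the basis functions at the
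observations nearest to a $q$-point design. We study how large $q$ must be for tensor-product
splines of order $r/2$ on $[0,1]^d$. The dimension $d\ge2$ is fixed, the predictor density is
bounded away from zero and infinity, and the true function has smoothness index $p\in[1,2]$.
We show that, once the binary digits of the design are randomly scrambled, star discrepancy
alone gives a guarantee. With $n$ observations and any $\delta>0$, every design of discrepancy
at most $n^{-(1+\delta)/(pr+1)}$ yields the full sample rate, in the usual penalized loss, for
each true function. Thus roughly $n^{1/(pr+1)}$ basis functions suffice in every dimension.
If $p\le 2-1/r$, the rate holds for all true functions simultaneously. For Sobol' points and the
model with all interactions, this threshold is sharp. Above it, the exponent needed for the
simultaneous guarantee is multiplied by exactly $\kappa=2(p-1)r/(pr-1)$, provided
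$d\le(pr+1)/\kappa$. We also determine the worst-case interpolation exponents of every scrambled
low-discrepancy design that satisfies a separation condition. For Sobol' points and mixed
smoothness $\beta>1/2$, the $L_2$ error is $q^{-\beta+1/4+o_p(1)}$.
\end{abstract}

\section{Introduction}

Suppose we observe $y_i=\eta_0(x_i)+\epsilon_i$ $(i=1,\ldots,n)$, with predictors
$x_i\in[0,1]^d$, $d\ge2$, and errors of mean zero and variance $\sigma^2$. A smoothing spline
estimates $\eta_0$ by the minimizer $\hat\eta$ of
\begin{equation}\label{pls}
\frac1n\sum_{i=1}^n\{y_i-\eta(x_i)\}^2+\lambda J(\eta)
\end{equation}
over a reproducing kernel Hilbert space $\cH$, where $J$ penalizes roughness
\citep{wahba,gu}. Direct computation takes $O(n^3)$ operations. Basis selection methods keep only
$q$ of the $n$ kernel basis functions, and return a restricted estimator $\hat\eta_E$ in
$O(nq^2)$ operations.

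The smallest order of $q$ at which $\hat\eta_E$ converges as fast as $\hat\eta$ is called the
essential number of basis functions. It depends on the growth exponent $r$ of the eigenvalues of
$J$ and on a smoothness index $p\in[1,2]$ of $\eta_0$. \citet{gukim} and \citet{ma} showed that
$n^{2/(pr+1)+\delta}$ randomly sampled functions suffice, and \citet{hilbert} multiplied this
exponent by $d/(d+2)$ using stratification. The theory of the Nystr\"om method shows that
independent sampling already reaches the exponent $1/(pr+1)$ when the leverage scores are of
comparable size \citep{bach,rudi}.

\citet{meng} proposed a geometric principle: take a design of small star discrepancy, such as
Sobol' points, and select the observations nearest to it. They stated that
$n^{(1+\delta)/(pr+1)}$ functions then suffice when $d\le pr+1$. Their theorem assumes a uniform
bound on the variation of products of eigenfunctions, and we explain in Section~4 that this
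assumption cannot hold. Their question therefore remains: does small star discrepancy make a
design good for tensor-product splines?

The known evidence is unfavourable. Lattices can have nearly optimal discrepancy, but they
recover functions of mixed smoothness at only half the optimal exponent \citep{bkuv}. Designs
known to reach the optimal exponent include independent samples \citep{ku}, subsets of them
\citep{dku}, and sparse grids, which \citet{knu} and \citet{dung} make optimal in order by adding
scaled digital nets. The higher-order scrambled nets of \citet{dick} are built for integration at
a prescribed smoothness. Each of these results uses the particular construction of the points.

In this paper we show that the principle of \citet{meng} becomes a theorem when the design is
scrambled, either as in \citet{owen95} or as in \citet{matousek}. First, we prove a sampling
inequality for arbitrary scrambled designs and all orders of mixed smoothness above $1/2$. In it
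the star discrepancy plays the part that the fill distance plays for isotropic splines
\citep{nww}. Second, for low-discrepancy designs whose points are separated, we identify the
exact worst-case interpolation exponents. They are governed by a nonrandom measure of aliasing
that does not depend on the smoothness. Third, we prove that $n^{(1+\delta)/(pr+1)}$ basis
functions suffice for each $\eta_0$, with no restriction on the fixed dimension $d$. For Sobol'
points and the model with all interactions, one basis with this exponent serves all $\eta_0$
simultaneously if and only if $p\le 2-1/r$. Our results concern exponents, and do not resolve
logarithmic factors in $q$.

\section{Tensor-product smoothing splines and basis selection}

For $\beta\ge0$, let $H^\beta$ be the $d$-fold Hilbert tensor product of the Sobolev space
$H^\beta(0,1)$, with norm $\|\cdot\|_\beta$. Thus $\|\cdot\|_0$ is the $L_2$ norm. For an integer
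$m$, the norm $\|\cdot\|_m$ controls all derivatives of order at most $m$ in each variable.
Tensor-product splines of order $m\ge1$ take $\cH=H^m$, or the subspace of $H^m$ given by some of
the main effects and interactions. We write $r=2m$, so that cubic splines have $r=4$.

Write $\cH=\cN_J\oplus\cH_J$, where $\cN_J$ is the finite-dimensional null space of $J$. The closed
complement $\cH_J$ has squared norm $J$ and reproducing kernel $R_J$. Given selected observations
$\cX_q^*=\{x_1^*,\ldots,x_q^*\}$, called knots, the estimator $\hat\eta_E$ minimizes
\eqref{pls} over
\[
\cH_E=\cN_J\oplus\mathrm{span}\{R_J(x_i^*,\cdot):i=1,\ldots,q\}.
\]
Throughout, $c$ and $C$ denote positive constants that may depend on the fixed parameters, but
not on $n$, $q$ or the design.

\section{Scrambled space-filling basis selection}

\subsection{Motivation and notation}

A function $f\in\cH_J$ is $J$-orthogonal to $\cH_E$ exactly when it vanishes at the knots. A set
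of knots is therefore good if every function that vanishes on it is rough. For a finite set
$\cX$, $\beta>1/2$ and $0\le t\le\beta$, put
\[
e_{t,\beta}(\cX)=\sup\{\|f\|_t:\ \|f\|_\beta\le1,\ f=0\text{ on }\cX\}.
\]
This is also the worst-case error, in the norm $\|\cdot\|_t$, of minimum-norm interpolation on
$\cX$ over the unit ball of $H^\beta$.

We identify a point of $[0,1)^d$ with its $d$ sequences of binary digits, taking terminating
expansions when there is a choice. For $j\in\mathbb{N}_0^d$, write $|j|=j_1+\cdots+j_d$. A dyadic
box $R$ of shape $j$ fixes the first $j_k$ digits of coordinate $k$ for each $k$. Its volume is
$|R|=2^{-|j|}$.

The univariate Haar function of level $0$ is the constant $1$. For $i\ge1$, each dyadic interval
of length $2^{1-i}$ supports one Haar function of level $i$, equal to $\pm2^{(i-1)/2}$ on its two
halves. Let $\cB_j$ be the set of products of Haar functions of levels $j_1,\ldots,j_d$. Let $U_j$
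be their span and $P_j$ the orthogonal projection onto $U_j$. Define
\[
\|g\|_*=\sum_j2^{|j|/2}\|P_jg\|_0 .
\]
If this is finite, the Haar series of $g$ converges uniformly and defines the point values of $g$.
These are the usual values when $g$ is continuous.

\subsection{Star discrepancy and scrambled designs}

The star discrepancy $D^*(\cS_q)$ of a design $\cS_q=\{s_1,\ldots,s_q\}\subset[0,1)^d$ is the
supremum, over boxes $[0,a)$, of the absolute difference between the proportion of design points
in the box and its volume. We need only a weaker property. For $0<D\le1$, call a finitely
supported positive measure $\mu$ \emph{$D$-regular} if
\begin{equation}\label{reg}
\bigl|\mu(R)-|R|\bigr|\le(D|R|)^{1/2}\quad\text{for every dyadic box $R$ with }|R|\ge D .
\end{equation}
By inclusion--exclusion, the empirical measure of $\cS_q$ is $D$-regular whenever
$2^dD^*(\cS_q)\le D$.

A \emph{scrambling} $\pi$ replaces the $i$th digit $x_{k,i}$ of coordinate $k$ by
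\[
x_{k,i}+\zeta_{k,i}(x_{k,1},\ldots,x_{k,i-1})\pmod 2 .
\]
The random functions $\zeta_{k,i}$ are independent, and the values of each one are pairwise
independent fair bits. Fully independent values give the nested scrambling of \citet{owen95}.
Random affine functions give the linear scrambling with digital shift of \citet{matousek}. The map
$\pi$ permutes the dyadic boxes of each shape, and $\pi x$ is uniformly distributed for each $x$.

Our lower bounds use two further notions. A sequence of designs with $q\to\infty$ is
\emph{well spread} if $D^*(\cS_q)=q^{-1+o(1)}$ and, for some integer $M$ with $2^M=q^{1+o(1)}$,
every dyadic box of volume $2^{-M}$ contains at most one design point. A design is \emph{digital}
if it is a group under digitwise addition modulo $2$.

The first $q$ Sobol' points, with $q$ a power of two, are digital and have discrepancy
$O\{(\log q)^d/q\}$. They are also well spread. Indeed, there are integers $e_1,\ldots,e_d\ge1$
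such that, whenever each $j_k$ is a multiple of $e_k$, the first $2^{|j|}$ points place exactly one
point in each box of shape $j$ \citep{tezuka}. So we may take $M=\log_2q+\sum_ke_k$. We always use
Sobol' points at these sample sizes.

\subsection{Main algorithm}

The method is that of \citet{meng}, with scrambling added to the first step.
\begin{itemize}
\item \textit{Step} 1. Choose a design $\cS_q$, and draw a scrambling $\pi$ independently of the data.
\item \textit{Step} 2. For each $i$, let $x_i^*$ be the observation closest to $\pi s_i$ in
Euclidean distance.
\item \textit{Step} 3. Compute the minimizer $\hat\eta_E$ of \eqref{pls} over $\cH_E$.
\end{itemize}
The cost remains $O(nq^2)$. The predictors are not transformed to uniformity.

\section{Convergence rates for function estimation}

Let $f_X$ be the predictor density and $V(g)=\int g^2f_X\dd x$. Fix $p\in[1,2]$. We impose three
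conditions.

\medskip
Condition 1. The pairs $(x_i,\epsilon_i)$ are independent and identically distributed,
$\epsilon_i$ is independent of $x_i$, and $f_X$ is bounded away from zero and infinity on $[0,1]^d$.

Condition 2. The space $\cH$ is the range of a projection on $H^m$ that is bounded in both
$\|\cdot\|_0$ and $\|\cdot\|_m$, and $V+J$ is equivalent to $\|\cdot\|_m^2$ on $\cH$.

Condition 3. The smoothing parameter satisfies $\lambda=n^{-r/(pr+1)+o(1)}$.

\medskip
Condition 2 covers the usual smoothing spline analysis of variance models, with integration as the
averaging operator and fixed relative weights in the penalty. It provides eigenfunctions
$\phi_\nu$ and eigenvalues $\rho_\nu\uparrow\infty$ such that $V(f)=\sum_\nu f_\nu^2$ and
$J(f)=\sum_\nu\rho_\nu f_\nu^2$, where $f_\nu=V(f,\phi_\nu)$. Put
\[
\cC_p=\Bigl\{\eta\in\cH:\sum_\nu\rho_\nu^p\eta_\nu^2\le1\Bigr\},\qquad
\df(\lambda)=\sum_\nu\frac1{1+\lambda\rho_\nu},\qquad
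\mathcal{R}_n=\frac{\df(\lambda)}{n}+\lambda^p .
\]
Then $\mathcal{R}_n=n^{-pr/(pr+1)+o(1)}$ is the usual rate of the full sample estimator on $\cC_p$
in the loss $V+\lambda J$ \citep[Chapter~9]{gu}.

We do not use Condition 4 of \citet{meng}, which bounds the Hardy--Krause variation of
$\phi_\nu\phi_\mu$ uniformly in $\nu$ and $\mu$. No infinite orthonormal system in $L_2$ satisfies
it. To see this, form the empirical Gram matrix $G$ of $\phi_1,\ldots,\phi_{2q}$ on $q$ Sobol'
points. The Koksma--Hlawka inequality would give $\|G-I\|_F^2=O\{(\log q)^{2d}\}$. But $G$ has rank
at most $q$, so $\|G-I\|_F^2\ge q$.

We now state the results; the proofs are in the Supplementary Material below. The first lemma
handles Step 2. When $q$ exceeds $n^{1/d}$, that step can increase the discrepancy, but the knots
still contain a scrambled regular set.

\begin{lem}\label{lem:nn}
Assume Condition 1. Let $D^*(\cS_q)\le D$, where $D\to0$ and $D\ge n^{-1/2+\delta}$ for some
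$\delta>0$. On an enlarged probability space there is a random measure $\mu$, independent of $\pi$,
with the following property. With probability tending to one, $\mu$ is $D\{\log(1/D)\}^C$-regular
and $\pi$ maps its support into $\cX_q^*$.
\end{lem}

The next theorem takes the place of the Koksma--Hlawka inequality.

\begin{thm}\label{thm:samp}
Fix $\beta>1/2$, $0\le t\le\beta$ and $\varepsilon>0$. Let $\cS$ be a finite set that supports a
$D$-regular measure, and let $v\in L_2$. As $D\to0$, the following hold with probability tending to
one, uniformly in $\cS$ and $v$:
\begin{itemize}
\item[(i)] $e_{t,\beta}(\pi\cS)\le D^{\beta-\max(t,\,1/4+t/2)-\varepsilon}$;
\item[(ii)] $|\int fv\dd x|\le D^{\beta-\varepsilon}\|f\|_\beta\|v\|_0$ for all $f\in H^\beta$ that
vanish on $\pi\cS$.
\end{itemize}
\end{thm}

Scrambling cannot be omitted, since $q$-point rank-one lattices have $e_{0,\beta}\ge cq^{-\beta/2}$
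\citep{bkuv}. Every set of $q$ points leaves an empty interval of length $1/(q+1)$ in the first
coordinate, and a bump on that interval shows that
\begin{equation}\label{trivial}
e_{t,\beta}\ge cq^{t-\beta}.
\end{equation}
Hence every scrambled design of discrepancy $q^{-1+o(1)}$ has the optimal exponent when $t\ge1/2$.
For $t<1/2$ the bound in (i) is weaker than optimal. The true order in this range is given by the
\emph{alias number}
\[
\alpha_t(\cS_q)=\sup\bigl\{2^{t|j|}\|P_jg\|_0:\ j\in\mathbb{N}_0^d,\ \|g\|_*\le1,\
g=0\text{ on }\cS_q\bigr\},
\]
which involves neither the scrambling nor $\beta$.

\begin{thm}\label{thm:exact}
Let the designs $\cS_q$ be well spread, and let $0\le t<1/2<\beta$. Then
\[
e_{t,\beta}(\pi\cS_q)=q^{1/2-\beta+o_p(1)}\,\alpha_t(\cS_q),\qquad
cq^{t-1/2}\le\alpha_t(\cS_q)\le q^{t/2-1/4+o(1)} .
\]
If the designs are also digital, then $\alpha_t(\cS_q)=q^{t/2-1/4+o(1)}$. In particular, scrambled
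Sobol' points satisfy $e_{0,\beta}=q^{-\beta+1/4+o_p(1)}$ for every $d\ge2$.
\end{thm}

Thus the exponent in Theorem~\ref{thm:samp}(i) is sharp for every $t$. To return to estimation,
let $\cZ=\{f\in\cH_J:J(f)\le1,\ f=0\text{ on }\cX_q^*\}$.

\begin{lem}\label{lem:oracle}
Under Conditions 1--3, there are an event of probability tending to one and a random variable $Z_n$
with $E(Z_n^2)=\sigma^2\df(\lambda)/n$, neither depending on $\eta_0$, such that the following
holds on that event. If
\begin{equation}\label{half}
\sum_{\lambda\rho_\nu\le1}\rho_\nu f_\nu^2\le1/2\quad\text{for all }f\in\cZ,
\end{equation}
then for all $\eta_0\in\cC_p$,
\[
(V+\lambda J)(\hat\eta_E-\eta_0)\le
C\Bigl\{Z_n^2+\lambda^p+\lambda\sup_{f\in\cZ}J(f,\eta_0)^2\Bigr\}.
\]
\end{lem}

Our main results follow. Define
\[
\kappa=\max\Bigl\{1,\ \frac{2(p-1)r}{pr-1}\Bigr\},
\]
so that $\kappa=1$ if and only if $p\le2-1/r$.

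\begin{thm}\label{thm:main}
Assume Conditions 1--3. Let $\delta>0$, and let $\cS_q$ be any sequence of designs.
\begin{itemize}
\item[(a)] If $D^*(\cS_q)\le n^{-(1+\delta)/(pr+1)}$, then
$(V+\lambda J)(\hat\eta_E-\eta_0)=O_p(\mathcal{R}_n)$ for each nonrandom $\eta_0\in\cC_p$, which
may vary with $n$.
\item[(b)] If $D^*(\cS_q)\le n^{-(\kappa+\delta)/(pr+1)}$, then
\begin{equation}\label{simul}
\sup_{\eta_0\in\cC_p}(V+\lambda J)(\hat\eta_E-\eta_0)=O_p(\mathcal{R}_n).
\end{equation}
\end{itemize}
\end{thm}

In \eqref{simul} the predictors, errors and scrambling are held fixed while $\eta_0$ varies. It
says that the realized basis is adequate for the whole class.

\begin{thm}\label{thm:lower}
Assume Conditions 1--3 with $\cH=H^m$ and $p>2-1/r$. Let the designs be digital and well spread,
with $q=n^{\omega+o(1)}$ and $0<\omega<1/2$. Put $\chi=\{1-(2-p)r\}/2>0$. For each $\varepsilon>0$,
with probability tending to one,
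\begin{equation}\label{lower}
\sup_{\eta_0\in\cC_p}\ \inf_{\eta\in\cH_E}J(\eta-\eta_0)\ \ge\
n^{-\omega r(p-1)+\chi\min(\omega,1/d)-\varepsilon}.
\end{equation}
Consequently \eqref{simul} fails, for every estimator with values in $\cH_E$, whenever
\[
\omega<\omega_d=\min\Bigl\{\frac{\kappa}{pr+1},\ \frac1{pr+1}+\frac{\chi}{dr(p-1)}\Bigr\}.
\]
Here $\omega_d>1/(pr+1)$ for every $d$, and $\omega_d=\kappa/(pr+1)$ when $d\le(pr+1)/\kappa$.
\end{thm}

For designs of discrepancy $q^{-1+o(1)}$, Theorem~\ref{thm:main}(a) gives the exponent $1/(pr+1)$
proposed by \citet{meng}, without the restriction $d\le pr+1$. No rule that ignores the responses
has a smaller exponent in this sense, provided $\cH$ contains a main effect. In that case
$\rho_\nu=O(\nu^r)$, and the first $2(q+\dim\cN_J)$ eigenfunctions have average squared
$V$-distance at least $1/2$ from $\cH_E$. So one of the functions $(1+\rho_\nu)^{-p/2}\phi_\nu$
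incurs a loss of at least $cq^{-pr}$ with probability at least $1/3$.

Theorems~\ref{thm:main}(b) and~\ref{thm:lower} show that, for Sobol' points and $\cH=H^m$, the
simultaneous guarantee changes exponent at $p=2-1/r$ in every dimension. They give the exponent
above this threshold when $d\le(pr+1)/\kappa$. For larger $d$ they place it between $\omega_d$ and
$\kappa/(pr+1)$, and we have not determined its value.

\section{Examples}

Table~\ref{tab} evaluates the results for common splines. For cubic splines with $p=2$, roughly
$n^{1/9}$ scrambled Sobol' knots suffice for any given function. With all interactions and
$d\le7$, serving the whole class at once takes roughly $n^{8/63}$.

\begin{table}[ht]
\centering
\caption{Theoretical exponents of $n$ in the number of basis functions, for scrambled Sobol' points
and $\cH=H^m$. The last four columns are for $p=2$.}\label{tab}
\medskip
\begin{tabular}{lccccc}
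Spline & Threshold in $p$ & Gu--Kim bound & Each $\eta_0$ & All $\eta_0$ & Last exponent sharp for\\
Linear, $r=2$  & $3/2$  & $2/5$  & $1/5$  & $4/15$   & $d\le3$\\
Cubic, $r=4$   & $7/4$  & $2/9$  & $1/9$  & $8/63$   & $d\le7$\\
Quintic, $r=6$ & $11/6$ & $2/13$ & $1/13$ & $12/143$ & $d\le11$
\end{tabular}
\end{table}

\section*{Supplementary Material}

\subsection*{S1. Preliminaries}

We use the following classical facts \citep{triebel78,triebel10}, which pass from one variable to
$d$ variables by taking tensor products. The spaces $H^\beta$ form an interpolation scale, and
$H^\beta$ embeds in $C([0,1]^d)$ for $\beta>1/2$. Moreover,
\begin{align}
\|f\|_{\theta t+(1-\theta)\beta}&\le C\|f\|_t^\theta\|f\|_\beta^{1-\theta}
 &&(0\le\theta\le1),\label{interp}\\
\|P_jf\|_0&\le C2^{-t|j|}\|f\|_t &&(0\le t\le1),\label{jackson}\\
\|f\|_t^2&\le C\sum_j4^{t|j|}\|P_jf\|_0^2 &&(0\le t<1/2).\label{haar}
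\end{align}
Splitting the last sum at $2^{|j|}=N\ge2$ gives
\begin{equation}\label{split}
\|f\|_t\le C(\log N)^{d/2}\sup_j2^{t|j|}\|P_jf\|_0+CN^{t-1/2}\|f\|_*\qquad(0\le t<1/2).
\end{equation}

We regard functions as defined on the space of digit sequences, on which $\pi$ is a
measure-preserving bijection. For $h\in\cB_j$ we have $h\circ\pi=\pm h'$ with $h'\in\cB_j$, and
$h\mapsto h'$ is a permutation. Hence $\|P_j(g\circ\pi)\|_0=\|P_jg\|_0$. We write $\mu^\circ$ for
$\mu$ minus Lebesgue measure.

\begin{slem}\label{s:haar}
Let $\mu$ be $D$-regular.
\begin{itemize}
\item[(a)] If a Haar function $h$ has support of volume at least $D$, then for every $j$,
$\sum_{h'\in\cB_j}(\int hh'\dd\mu^\circ)^2\le CD2^{|j|}$.
\item[(b)] If $g$ vanishes on the support of $\mu$ and $0\le t<1/2$, then for every $j$,
$2^{t|j|}\|P_jg\|_0\le CD^{1/4-t/2}\|g\|_*$.
\end{itemize}
\end{slem}

\begin{proof}
(a) Partition the support $R$ of $h$ into boxes $Q$ whose shape is the coordinatewise maximum of
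$j$ and the level of $h$. Each product $hh'$ is constant on these boxes, is nonzero on at most
$2^d$ of them, and has square at most $2^{|j|}/|R|$. The functions $h'$ have disjoint supports, so
the sum is at most $2^{d+|j|}|R|^{-1}\sum_Q\mu^\circ(Q)^2$.

If $|Q|\ge D$, then \eqref{reg} gives $\sum_Q\mu^\circ(Q)^2\le D|R|$. Otherwise each $Q$ lies in a
dyadic box of volume in $[D,2D)$, so $|\mu^\circ(Q)|\le4D$. Also
$\sum_Q|\mu^\circ(Q)|\le\mu(R)+|R|\le3|R|$, so that $\sum_Q\mu^\circ(Q)^2\le12D|R|$.

(b) We always have $\|P_jg\|_0\le2^{-|j|/2}\|g\|_*$, which suffices if $2^{|j|}>1/D$. Otherwise let
$h\in\cB_j$. Expanding $g$ and using (a),
\[
\Bigl|\int gh\dd x\Bigr|=\Bigl|\int gh\dd\mu^\circ\Bigr|\le CD^{1/2}\|g\|_* .
\]
Hence $\|P_jg\|_0\le CD^{1/2}2^{|j|/2}\|g\|_*$. Take the geometric mean of the two bounds on
$\|P_jg\|_0$, with weights $1/2+t$ and $1/2-t$ respectively.
\end{proof}

\subsection*{S2. Proof of Theorem \ref{thm:samp}}

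The Haar coefficients of a continuous function at one level can be read off, with small error, from
each of several disjoint windows of finer levels. Scrambling uses fresh randomness in each window.
One window may fail on a small subspace, but no direction fails in most of the windows. This lets
us control every coarse level.

Let $\mu$ be a $D$-regular measure on $\cS$, and put $\beta_1=\min(\beta,1)$. Fix a small
$\gamma>0$ with $\tau=1/2+\gamma<\beta_1$. For a function $f$ and a finite Haar sum $\psi$, define
\[
B(f)=\sup_j2^{\tau|j|}\|P_jf\|_0,\qquad
\cE(\psi)=\sum_j2^{-(1+\gamma)|j|}\sum_{h'\in\cB_j}\Bigl(\int\psi h'\dd\mu^\circ\Bigr)^2 .
\]
Then $\|f\|_*\le CB(f)$, and $B(f)<\infty$ on $H^\beta$ by \eqref{jackson}. The quadratic form $\cE$
is nonrandom. If $f$ vanishes on $\pi\cS$, then
$\int f\psi\dd x=-\int(f\circ\pi)(\psi\circ\pi)\dd\mu^\circ$. Expanding $f\circ\pi$ and applying the
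Cauchy--Schwarz inequality gives
\begin{equation}\label{dual}
\Bigl|\int f\psi\dd x\Bigr|\le C\,\cE(\psi\circ\pi)^{1/2}B(f).
\end{equation}

The next lemma is a conditional form of the Haar calculation of \citet{owen97}. For
$l\in\mathbb{N}_0^d$, let $\cF(l)$ be the $\sigma$-field generated by the $\zeta_{k,i}$ with
$i\le l_k$.

\begin{slem}\label{s:var}
Let $\psi$ be a combination of Haar functions whose levels $j$ satisfy $2^{|j|}\le1/D$ and, for each
$k$, either $j_k=0$ or $j_k>l_k$. Then $E\{\cE(\psi\circ\pi)\mid\cF(l)\}\le CD\|\psi\|_0^2$.
\end{slem}

\begin{proof}
Expand the quadratic form. By Lemma~\ref{s:haar}(a), $\cE(h\circ\pi)\le CD$ for each Haar function
$h$ in $\psi$. It remains to show that the cross terms have conditional mean zero.

Two distinct Haar functions have different factors in some coordinate $k$. Let $i$ be the larger of
the levels of these factors, so that $i>l_k$. Condition on all the scrambling functions except
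$\zeta_{k,i}$. A factor of level $i$ supported on $I$ becomes, after composition with $\pi$, the
Haar function on $\pi^{-1}I$ times the sign $(-1)^{\zeta_{k,i}(\pi^{-1}I)}$. The interval
$\pi^{-1}I$, viewed as a string of $i-1$ digits, is fixed by the conditioning. So are factors of
lower level and factors in other coordinates. The cross term is therefore a fixed number times
either one such sign or the product of two signs at distinct arguments. Its mean is zero in both
cases.
\end{proof}

It is known that, above smoothness $1/2$, Haar coefficients are subject to linear constraints; see
\citet{gsu}. We need an explicit form of these constraints.

\begin{slem}\label{s:cont}
Let $j\ne0$ and $a\in\mathbb{N}_0$. Let $\Gamma_a$ be the set of $b\in\mathbb{N}_0^d$ such that
$b_k>a$ when $j_k\ge1$, and $b_k=0$ when $j_k=0$. For $b\in\Gamma_a$ there are linear maps
$W_{a,b}:U_j\to U_{j+b}$, of norm at most $2^{\{d(a+1)+|b|\}/2}$, such that
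\[
\int fu\dd x=\sum_{b\in\Gamma_a}\int f\,W_{a,b}u\dd x
\]
for all $u\in U_j$ and all $f\in C([0,1]^d)$ with $\|f\|_*<\infty$.
\end{slem}

\begin{proof}
First take one variable and $u$ of level $i\ge1$. Put $T(x)=\int_0^xu$, and define
\[
L_u(v)=\sum_I\Bigl\{\int_Ivu\dd x-T(I_+)v(I_+)+T(I_-)v(I_-)\Bigr\}.
\]
The sum is over dyadic intervals $I$ of length $2^{-i-a}$, and $v(I_\pm)$ are the values at the ends
of $I$, taken from inside $I$. Thus $L_u$ is a finite signed measure on digit sequences. It has
three properties.

If $v\in C([0,1])$, the boundary terms telescope. Since $T(0)=T(1)=0$, we get
$L_u(v)=\int vu\dd x$.

If $v$ has level at most $i+a$, it is constant on each $I$, and $L_u(v)=0$.

If $v$ has level $i+b$ with $b>a$, each integral vanishes, and
$\sum_{I,\pm}v(I_\pm)^2\le2^{i+b}\|v\|_0^2$. The support of a Haar function $h$ of level $i$
contains $2^{a+1}$ of the intervals, and there $T^2\le2^{-i-1}(\int uh\dd x)^2$. Hence
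$\sum_{I,\pm}T(I_\pm)^2\le2^{a+1-i}\|u\|_0^2$, and
$|L_u(v)|\le2^{(a+1+b)/2}\|u\|_0\|v\|_0$. So on this level $L_u$ is represented by a function
$W_{a,b}u$, with $\|W_{a,b}\|\le2^{(a+1+b)/2}$.

In $d$ variables, for $u\in\cB_j$, take the product of these measures, using Lebesgue measure where
$j_k=0$. It agrees with $u\dd x$ on products of continuous functions, hence on $C([0,1]^d)$. Apply it
term by term to the uniformly convergent Haar series of $f$, and extend linearly in $u$. The
resulting maps are tensor products of the univariate ones, so their norms multiply.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:samp}]
\textit{Step 1: windows.} Put $K=\lceil8/\gamma\rceil$ and $N=D^{-(1-2\gamma)/(1+2\gamma)}$. Choose
integers $0=a_0<a_1<\cdots<a_K$, depending only on $d$ and $\gamma$, such that
\[
2^{d(a_{l-1}+1)/2}\sum_{b\in\mathbb{N}_0^d,\ |b|>a_l}2^{-\gamma|b|}\le1/8\qquad(l=1,\ldots,K).
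\]
Fix $j\ne0$ with $2^{|j|}\le N$. Let $W_l$ be the sum of the maps $W_{a_{l-1},b}$ over
$b\in\Gamma_{a_{l-1}}$ with $\max_kb_k\le a_l$. Then $\|W_l\|\le C$. By Lemma~\ref{s:cont}, for
$f\in H^\beta$ and $u\in U_j$,
\begin{equation}\label{trunc}
\Bigl|\int f\,(u-W_lu)\dd x\Bigr|\le\tfrac18\,2^{-\tau|j|}B(f)\|u\|_0 .
\end{equation}

\textit{Step 2: exceptional directions.} Let $\cF_l=\cF(j_1+a_l,\ldots,j_d+a_l)$. Let $Q_l$ be the
positive semidefinite operator on $U_j$ with quadratic form $u\mapsto\cE\{(W_lu)\circ\pi\}$. It is
$\cF_l$-measurable. For small $D$ we have $2^{da_K}N\le1/D$, so Lemma~\ref{s:var} gives
$E(Q_l\mid\cF_{l-1})\preceq CDI$. Let $\Pi_l$ be the spectral projection of $Q_l$ for eigenvalues
above $D^{1-\gamma}$. Since $\Pi_l\preceq D^{\gamma-1}Q_l$, we have
$E(\Pi_l\mid\cF_{l-1})\preceq CD^\gamma I$.

We now use the trace method of \citet{aw}. Take $e^\theta=D^{-\gamma}$, and note that
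$e^{\theta\Pi_l}=I+(e^\theta-1)\Pi_l$. Applying the Golden--Thompson inequality
$\mathrm{tr}\,e^{X+Y}\le\mathrm{tr}(e^Xe^Y)$ and conditioning, $K$ times, gives
$E\,\mathrm{tr}\exp(\theta\sum_l\Pi_l)\le N(1+C)^K$. Therefore
\[
\pr\Bigl(\Bigl\|\sum_l\Pi_l\Bigr\|>K/2\Bigr)\le CND^{\gamma K/2}\le CD^3 .
\]
There are $O\{\log^d(1/D)\}$ levels $j$ to consider. So, with probability at least $1-CD^2$, we have
$\|\sum_l\Pi_l\|\le K/2$ for all of them. We work on this event.

\textit{Step 3: coarse levels.} Let $f\in H^\beta$ vanish on $\pi\cS$, and let $u\in U_j$ have norm
one. Put
\[
u_l=(I-\Pi_l)\Bigl(KI-\sum_{l'}\Pi_{l'}\Bigr)^{-1}u .
\]
Then $\sum_lu_l=u$, $\|u_l\|_0\le2/K$ and $\Pi_lu_l=0$. Apply \eqref{trunc} to $u_l$ and
\eqref{dual} to $W_lu_l$, and sum over $l$. This gives
\[
\Bigl|\int fu\dd x\Bigr|\le\bigl\{\tfrac14\,2^{-\tau|j|}+CD^{(1-\gamma)/2}\bigr\}B(f).
\]
Since $N^\tau D^{(1-\gamma)/2}=D^{\gamma/2}$, we obtain $2^{\tau|j|}\|P_jf\|_0\le B(f)/2$ for small
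$D$. The same holds for $j=0$, by \eqref{dual} with $\psi=1$ and $\cE(1)\le CD$. The supremum
defining $B(f)$ may therefore be restricted to $2^{|j|}>N$. By \eqref{haar} and \eqref{jackson},
\begin{equation}\label{core}
\|f\|_{1-\tau}\le CB(f)\le CN^{\tau-\beta_1}\|f\|_{\beta_1}.
\end{equation}

\textit{Step 4: higher smoothness.} Suppose $\beta>1$. Use \eqref{interp} to bound $\|f\|_1$ by
$\|f\|_{1-\tau}$ and $\|f\|_\beta$, insert \eqref{core}, and rearrange. The result is
$\|f\|_1\le CN^{-(1-\tau)(\beta-1)/\tau}\|f\|_\beta$. Substituting this in \eqref{core}, we find for
every $\beta>1/2$ that
\begin{equation}\label{critical}
\|f\|_*+\|f\|_{1-\tau}\le CB(f)\le CD^{\beta-1/2-\varepsilon(\gamma)}\|f\|_\beta ,
\end{equation}
where $\varepsilon(\gamma)\to0$ as $\gamma\to0$.

Take $\gamma$ small in terms of $\varepsilon$. For $t\ge1/2$, part (i) follows from \eqref{critical}
by interpolating between $1-\tau$ and $\beta$. For $t<1/2$, it follows from \eqref{critical},
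Lemma~\ref{s:haar}(b) applied to $f\circ\pi$, and \eqref{split} with $1/D$ in place of $N$.

For (ii), let $\psi=\sum_{2^{|j|}\le1/D}P_jv$. Then
$|\int f(v-\psi)\dd x|\le D^{1/2}\|f\|_*\|v\|_0$. By Lemma~\ref{s:var} with $l=0$ and Markov's
inequality, $\cE(\psi\circ\pi)\le D^{1-\gamma}\|v\|_0^2$ with probability at least $1-CD^\gamma$.
Now apply \eqref{dual} and \eqref{critical}.
\end{proof}

\subsection*{S3. Proof of Theorem \ref{thm:exact}}

The next lemma turns a discontinuous function that vanishes on the design into a smooth function
that vanishes on the scrambled design. It tolerates small perturbations of the points.

\begin{slem}\label{s:smooth}
Fix $\beta>1/2$ and $\varepsilon>0$. Suppose that $\cS=\{s_i\}$ has at most one point in each dyadic
box of volume $2^{-M}$. As $M\to\infty$, the following holds with probability tending to one. Given
any $z_i\in[0,1]^d$ with $|z_i-\pi s_i|_\infty\le2^{-(1+\varepsilon)M}$, there is a linear map
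$g\mapsto f$ on the functions that vanish on $\cS$ and have $\|g\|_*<\infty$, such that $f$ is
smooth, $f(z_i)=0$ for all $i$, and
\[
\|f\|_\beta\le2^{(1+\varepsilon)M(\beta-1/2)}\|g\|_*,\qquad
\|f-g\circ\pi^{-1}\|_0\le CM^d2^{-M/2}\|g\|_* .
\]
\end{slem}

\begin{proof}
\textit{Step 1: isolating the points.} Fix an integer $T>4/\varepsilon$, and put
$L=\lceil M/T\rceil$. For large $M$ we have $(T+2)L\le(1+\varepsilon/2)M$. For $l=0,\ldots,T$, let
$R_{i,l}$ be the box of shape $(lL,(T-l)L,0,\ldots,0)$ that contains $\pi s_i$. It contains no other
scrambled point.

Call $l$ good for $i$ if, in each of the first two coordinates, the $L$ digits of $\pi s_i$ that
follow those fixed by $R_{i,l}$ are not all equal. Different $l$ use disjoint digits of the uniform
point $\pi s_i$. There are at most $2^M$ points, so the probability that some $i$ has no good $l$ is
at most $2^M(2^{2-L})^{T+1}\le4^{T+1}2^{-L}\to0$.

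Choose a good $l$ for each $i$. In the first two coordinates, $\pi s_i$ is separated from the faces
of $R_{i,l}$ by margins $2^{-(l+1)L}$ and $2^{-(T-l+1)L}$. These are of larger order than the
perturbations. Let $\varphi_i(x_1,x_2)$ be a fixed smooth bump, centred at $z_i$ and rescaled to have
half-widths equal to half these margins, with $\varphi_i(z_i)=1$. It is supported in $R_{i,l}$ and
vanishes at all other $z_{i'}$. Bumps with the same $l$ have disjoint supports. Hence
\begin{equation}\label{bumps}
\Bigl\|\sum_iv_i\varphi_i\Bigr\|_t\le C2^{(T+2)L(t-1/2)}\Bigl(\sum_iv_i^2\Bigr)^{1/2}
\end{equation}
for integer $t\ge0$, and then for all $t\ge0$ by \eqref{interp}.

\textit{Step 2: smoothing.} Take a dyadic partition of unity $\sum_{a\ge0}\vartheta_a=1$ on
$\mathbb{R}\setminus\mathbb{Z}$. Here $\vartheta_a\ge0$ is smooth and $1$-periodic, vanishes near
$\mathbb{Z}$, is supported within distance $2^{-a}$ of $\mathbb{Z}$, and has $k$th derivative
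$O(2^{ak})$. Write $g_j=P_j(g\circ\pi^{-1})$. For $|j|\le M$, define the smooth function
\[
f_j(x)=g_j(x)\sum_{|a|\le M-|j|}\ \prod_{k=1}^d\vartheta_{a_k}(2^{j_k}x_k),
\]
where $a\in\mathbb{N}_0^d$. The term indexed by $a$ has $\beta$-norm at most
$C2^{\beta(|j|+|a|)-|a|/2}\|g_j\|_0$, again by interpolation between integer orders. Therefore
\begin{equation}\label{fj}
\|f_j\|_\beta\le CM^d2^{M(\beta-1/2)}2^{|j|/2}\|g_j\|_0 .
\end{equation}
The factor multiplying $g_j$ lies in $[0,1]$, and it equals one outside
\[
E_j=\bigcup_{|a|=M-|j|}\bigl\{x:\mathrm{dist}(2^{j_k}x_k,\mathbb{Z})\le2^{-a_k}
\text{ for all }k\bigr\}.
\]
Within each box of shape $j$, the set $E_j$ is covered by $CM^{d-1}$ closed dyadic boxes of volume
$2^{-M}$. As $g_j$ is constant on boxes of shape $j$,
\begin{equation}\label{fjgj}
\|f_j-g_j\|_0^2\le CM^{d-1}2^{|j|-M}\|g_j\|_0^2 .
\end{equation}
Put $f_j=0$ for $|j|>M$; then \eqref{fjgj} holds for all $j$.

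\textit{Step 3: correcting the values.} Let $v_i=\sum_jf_j(z_i)$. Since $g(s_i)=0$, we have
$v_i=\sum_j\{f_j(z_i)-g_j(\pi s_i)\}$. We claim that
\begin{equation}\label{resid}
\sum_i\{f_j(z_i)-g_j(\pi s_i)\}^2\le CM^{d-1}2^{|j|}\|g_j\|_0^2 .
\end{equation}
The quantity $2^{|j|}\|g_j\|_0^2$ is the sum of the squared values of $g_j$ over boxes of shape $j$.
For $|j|>M$, the claim holds because each such box contains at most one scrambled point.

Let $|j|\le M$. If $z_i\notin E_j$, then $z_i$ is farther than $2^{-M}$ from the faces of its box of
shape $j$. So $\pi s_i$ lies in the same box, and the $i$th term is zero. Each of the small boxes
covering $E_j$ has sides at least $2^{-M}$. It therefore contains at most $3^d$ of the $z_i$,
because the corresponding $\pi s_i$ lie in it or in adjacent boxes of the same shape. Thus the value
of $g_j$ on a given box enters at most $CM^{d-1}$ nonzero terms, which proves \eqref{resid}.

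Summing the square roots of \eqref{resid} over $j$ gives $(\sum_iv_i^2)^{1/2}\le CM^d\|g\|_*$. Set
$f=\sum_jf_j-\sum_iv_i\varphi_i$. It vanishes at every $z_i$, and \eqref{bumps}--\eqref{fjgj} give
both bounds for large $M$.
\end{proof}

The following pigeonhole argument is the digital analogue of the lattice aliasing in \citet{bkuv}.

\begin{slem}\label{s:walsh}
Let $\cS_q$ be digital and well spread, and fix $k_0\ge1$. For large $q$ there is a
$k_0$-dimensional space of functions of $(x_1,x_2)$ that vanish on $\cS_q$, with the following
property. Each member $g$ with $\|g\|_0=1$ has $\|g\|_*\le Cq^{1/4}$, and has $\|P_jg\|_0\ge c$ for
some $j$ with $2^{|j|}=q^{1/2+o(1)}$.
\end{slem}

\begin{proof}
A univariate Walsh function is $-1$ raised to the sum of a finite set of digits. It lies in the Haar
level given by the last digit used. Let $i_0$ be the least integer with $4^{i_0}\ge(k_0+1)q$. The
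products $w(x_1)w'(x_2)$ of Walsh functions of levels at most $i_0$ form a group of order $4^{i_0}$.
They restrict to characters of the group $\cS_q$, which has order $q$. So at least $k_0$ nonconstant
products equal one on $\cS_q$.

Consider any nonconstant product in the group that equals one on $\cS_q$, with levels $i$ and $i'$.
It has integral zero and is constant on $2^{i+i'}$ boxes, so $1\le2^{i+i'+d}D^*(\cS_q)$. Since
$2^i,2^{i'}\le Cq^{1/2}$, both are $q^{1/2+o(1)}$. In particular, neither factor is constant.
Applying this to the product of two such products shows that distinct ones have distinct first
factors.

The $k_0$ functions $w(x_1)-w'(x_2)$ are thus linearly independent, and they vanish on $\cS_q$. Their
span involves at most $2k_0$ levels, each with $q^{1/2-o(1)}\le2^{|j|}\le Cq^{1/2}$. Both assertions
follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
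Some Haar function of $x_1$ alone, with support of length at least $1/(4q)$, vanishes on $\cS_q$.
This gives $\alpha_t\ge cq^{t-1/2}$. The upper bound on $\alpha_t$ is Lemma~\ref{s:haar}(b), and
Lemma~\ref{s:walsh} shows that digital designs attain it.

If $f$ vanishes on $\pi\cS_q$, then $f\circ\pi$ vanishes on $\cS_q$. So \eqref{split} with $N=q$
gives $\|f\|_t\le C(\log q)^{d/2}\alpha_t\|f\|_*$. With \eqref{critical}, this proves the upper bound
on $e_{t,\beta}$.

For the lower bound, fix $\varepsilon>0$. If $\alpha_t\le q^{t-1/2+\varepsilon}$, then
\eqref{trivial} gives $e_{t,\beta}\ge cq^{1/2-\beta-\varepsilon}\alpha_t$. Otherwise choose $g$
vanishing on $\cS_q$, and $j$, with $\|g\|_*\le1$ and $2^{t|j|}\|P_jg\|_0\ge\alpha_t/2$. Since
$\|P_jg\|_0\le2^{-|j|/2}$, we have $2^{|j|}\le q$ for large $q$, and hence
$\|P_jg\|_0\ge q^{-1/2+\varepsilon}/2$. Apply Lemma~\ref{s:smooth} with $z_i=\pi s_i$. The resulting
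$f$ has $\|P_jf\|_0\ge\|P_jg\|_0/2$, so $\|f\|_t\ge c\alpha_t$ by \eqref{jackson}. It also has
$\|f\|_\beta\le q^{(1+\varepsilon)(\beta-1/2)+o(1)}$. As $\varepsilon$ is arbitrary, the theorem
follows.
\end{proof}

\subsection*{S4. Proof of Lemma \ref{lem:nn}}

Choose $M$ with $2^{-M-1}<2^dD\le2^{-M}$. There are at most $CM^d2^M$ dyadic boxes of volume at least
$2^{-M}$. A \emph{cell} will mean a dyadic cube of side $\ell$, where $n^{-1/d}/2<\ell\le n^{-1/d}$.

\textit{Step 1: a subdesign.} Draw $2^M$ points from $\cS_q$ with replacement. By Bernstein's
inequality and a union bound over the boxes, their empirical measure is $CM2^{-M}$-regular with
positive probability. Fix such a list, and relabel it $s_1,\ldots,s_{2^M}$.

Spread the mass of each point uniformly over its cell. The resulting measure $\bar\mu$ still
satisfies \eqref{reg} with the same parameter. Indeed, the cells that meet a dyadic box $R$ form a
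dyadic box $R'$, and the error of $\bar\mu$ on $R$ is $|R|/|R'|$ times the original error on $R'$.

\textit{Step 2: the measure.} Call $i\ne i'$ neighbours if $s_i$ and $s_{i'}$ share a dyadic box of
volume $2^{-M}$. Each index has at most $\Delta=\lceil CM^d\rceil$ neighbours. Activate the indices
independently with probability $1/(\Delta+1)$. Let $A_i$ be the indicator that $i$ is active and
none of its neighbours is, so that $E(A_i)\ge1/\{e(\Delta+1)\}$. Let $\xi_i$ be Bernoulli variables
with a small constant mean $c_0$, and let $z_i$ be uniform on the cell of $s_i$. The activations,
the $\xi_i$, the $z_i$ and $\pi$ are all independent. Define
\[
\mu=2^{-M}\sum_i\frac{A_i\xi_i}{c_0E(A_i)}\,\delta_{z_i},
\]
so that $E(\mu)=\bar\mu$.

Greedy colouring splits the indices into at most $\Delta^2+1$ classes, within each of which the
summands are independent; compare \citet{janson}. Let $|R|\ge CM2^{-M}$. The summands of $\mu(R)$ are
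nonnegative, are at most $C\Delta2^{-M}$, and have total mean at most $2|R|$. Bernstein's inequality
in each class gives $|\mu(R)-\bar\mu(R)|\le M^C(2^{-M}|R|)^{1/2}$, except with probability
$2^{-2M}$. A union bound shows that $\mu$ is $M^C2^{-M}$-regular, for a larger $C$, with probability
tending to one.

\textit{Step 3: separation.} Let $O_i$ be the closed ball of radius $d^{1/2}\ell$ about $\pi s_i$. It
contains the cell $Q_i$ of $\pi s_i$. Suppose that $i\ne i'$ are not neighbours, and let $j_k$ be the
number of leading digits that $s_i$ and $s_{i'}$ share in coordinate $k$. Then $|j|<M$. By pairwise
independence, given $\pi s_i$, the point $\pi s_{i'}$ is uniform on a box of volume $2^{-|j|-d}$. So
$O_i$ meets $O_{i'}$ with probability at most $C2^{|j|}/n$.

For given $i$ and $j$ there are at most $CM2^{M-|j|}$ such indices $i'$. Hence the balls with
$A_i=1$ are disjoint, except with probability $O(M^{d+1}4^M/n)=o(1)$.

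\textit{Step 4: coupling with the sample.} Condition on $\pi$ and the activations, and suppose that
these balls are disjoint. Their union has $f_X$-probability $O(2^M/n)=o(1)$. The total variation
distance between the binomial law with parameters $(n,a)$ and the Poisson law with mean $na$ is at
most $a$. So the observations in the union can be coupled, with probability $1-o(1)$, to a Poisson
process of intensity $nf_X$.

For this process the configurations in different balls are independent. The event that $O_i$
contains exactly one point, located at $x\in Q_i$, has density
\[
nf_X(x)\exp\Bigl(-n\int_{O_i}f_X\Bigr)\ge c_0/|Q_i|,
\]
if $c_0$ is small enough. The law of the configuration in $O_i$ is therefore a mixture that gives
weight $c_0$ to a single uniform point of $Q_i$. Given $\pi$, the point $\pi z_i$ is uniform on
$Q_i$. We may thus generate the process so that its only point in $O_i$ is $\pi z_i$ whenever
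$A_i\xi_i=1$. That point is then the nearest neighbour of $\pi s_i$.

If the balls are not disjoint, we generate the sample independently. In either case the sample has
its correct law given $\pi$, and the lemma follows.\qed

\subsection*{S5. Proofs of Lemma \ref{lem:oracle} and Theorem \ref{thm:main}}

Interpolation commutes with passing to the range of a projection that is bounded on both end spaces
\citep[Section~1.17.1]{triebel78}. Condition 2 therefore gives
\begin{equation}\label{scale}
\sum_\nu(1+\rho_\nu)^\theta f_\nu^2\asymp\|f\|_{\theta m}^2\qquad(f\in\cH,\ 0\le\theta\le1).
\end{equation}
It also gives $\|f\|_m^2\le CJ(f)$ on $\cH_J$. For $1/r<\theta\le1$, the embedding of $H^{\theta m}$
in the continuous functions and \eqref{scale} show that $\sum_\nu(1+\rho_\nu)^{-\theta}\phi_\nu(x)^2$
is bounded. Hence, for $\lambda\le1$,
\begin{equation}\label{lev}
\df(\lambda)\le\sup_x\sum_\nu\frac{\phi_\nu(x)^2}{1+\lambda\rho_\nu}\le C\lambda^{-\theta}.
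\end{equation}
In particular, $\mathcal{R}_n=n^{-pr/(pr+1)+o(1)}$.

\begin{proof}[Proof of Lemma \ref{lem:oracle}]
Let $V_n(g)=n^{-1}\sum_ig(x_i)^2$. Write $G=V+\lambda J$ and $G_n=V_n+\lambda J$. By \eqref{lev},
\[
E\sum_{\nu,\nu'}\frac{\{(V_n-V)(\phi_\nu,\phi_{\nu'})\}^2}
{(1+\lambda\rho_\nu)(1+\lambda\rho_{\nu'})}\le\frac{C\lambda^{-2\theta}}{n}.
\]
This tends to zero for $\theta$ close to $1/r$, because $pr+1\ge3$. So $G/2\le G_n\le2G$ on $\cH$
with probability tending to one, and this is the event in the lemma. Put
\[
Z_n^2=\sum_\nu(1+\lambda\rho_\nu)^{-1}\Bigl\{n^{-1}\sum_i\epsilon_i\phi_\nu(x_i)\Bigr\}^2 .
\]

Let $g$ be the $G$-orthogonal projection of $\eta_0$ onto $\cH_E$. Put $e=\eta_0-g$ and
$u=\hat\eta_E-g$. The normal equations give
\[
G_n(u)=G_n(e,u)+n^{-1}\sum_i\epsilon_iu(x_i)-\lambda J(\eta_0,u).
\]
The last two terms together are at most $(Z_n+\lambda^{p/2})G(u)^{1/2}$, by the Cauchy--Schwarz
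inequality and $a^2/(1+a)\le a^p$ for $a\ge0$. Hence
$G(\hat\eta_E-\eta_0)\le C\{Z_n^2+\lambda^p+G(e)\}$.

The functional $G(e,\cdot)$ vanishes on $\cN_J$, so it equals $J(f,\cdot)$ for some $f\in\cH_J$. It
also vanishes at each $R_J(x_i^*,\cdot)$, so $f$ vanishes at the knots. Testing it at $\phi_\nu$
gives $(1+\lambda\rho_\nu)e_\nu=\rho_\nu f_\nu$. By \eqref{half},
\[
G(e)=\sum_\nu\frac{\rho_\nu^2f_\nu^2}{1+\lambda\rho_\nu}
\ge\frac1{2\lambda}\sum_{\lambda\rho_\nu>1}\rho_\nu f_\nu^2\ge\frac{J(f)}{4\lambda}.
\]
Also $G(e)=G(e,\eta_0)=J(f,\eta_0)\le J(f)^{1/2}\sup_{f'\in\cZ}J(f',\eta_0)$. Together these give
$G(e)\le4\lambda\sup_{f'\in\cZ}J(f',\eta_0)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $D$ be the assumed bound on the discrepancy. We may decrease $\delta$. Since
$\kappa/(pr+1)\le4/9$, Lemma~\ref{lem:nn} then applies. Apply Theorem~\ref{thm:samp} with $\beta=m$,
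conditionally on $\mu$, and absorb logarithms into $\varepsilon$. Its conclusions hold for functions
that vanish at the knots, with probability tending to one. Below, $\varepsilon$ is small in terms of
$\delta$, $p$ and $r$.

For $f\in\cZ$, \eqref{scale} and Theorem~\ref{thm:samp}(i) with $t=1/2$ give
\[
\sum_{\lambda\rho_\nu\le1}\rho_\nu f_\nu^2\le C\lambda^{-(r-1)/r}\|f\|_{1/2}^2
\le C\lambda^{-(r-1)/r}D^{r-1-2\varepsilon}\to0 .
\]
So \eqref{half} holds. By Lemma~\ref{lem:oracle}, it remains to show that
$J(f,\eta_0)^2\le C\lambda^{p-1}$ for all $f\in\cZ$.

(a) Let $v=\sum_{\lambda\rho_\nu\le1}\rho_\nu\eta_{0,\nu}\phi_\nu$. This function is nonrandom, and
$V(v)\le\lambda^{p-2}$. Since $\sum_{\lambda\rho_\nu>1}\rho_\nu\eta_{0,\nu}^2\le\lambda^{p-1}$, we have
$|J(f,\eta_0)|\le|V(f,v)|+\lambda^{(p-1)/2}$. Theorem~\ref{thm:samp}(ii), applied to $vf_X$, gives
$V(f,v)^2\le CD^{r-2\varepsilon}\lambda^{p-2}\le C\lambda^{p-1}$.

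(b) The case $p=1$ follows from the Cauchy--Schwarz inequality. For $p>1$, put $t=(2-p)m$. By
\eqref{scale}, $J(f,\eta_0)^2\le C\|f\|_t^2$ for all $\eta_0\in\cC_p$. If $p\le2-1/r$, then $t\ge1/2$,
and Theorem~\ref{thm:samp}(i) bounds this by $CD^{r(p-1)-2\varepsilon}$. Otherwise it gives the bound
$CD^{(pr-1)/2-2\varepsilon}$. In both cases the bound equals $CD^{r(p-1)/\kappa-2\varepsilon}$, which
is $O(\lambda^{p-1})$.
\end{proof}

\subsection*{S6. Proof of Theorem \ref{thm:lower}}

Put $t=(2-p)m$, so that $\chi=1/2-t$. By Condition 1, with probability tending to one, every point of
the cube is within $C(n^{-1}\log n)^{1/d}$ of an observation. Hence
$\max_i|x_i^*-\pi s_i|_\infty\le n^{-1/d+o(1)}$.

\textit{Step 1: a planar design.} If $\omega<1/d$, which is always so when $d=2$, put
$\omega'=\omega$ and $l=0$. Otherwise take $\omega'<1/d$ close to $1/d$, and choose an integer $l$
with $q2^{-l(d-2)}=n^{\omega'+o(1)}$. Since $\omega<1/2<1-1/d$ in this case, $2^{-l}$ exceeds
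$n^{-1/d}$ by a power of $n$.

Let $R=[0,2^{-l})^{d-2}$, with $|R|=1$ if $d=2$. Let $\cS'$ be the projection of
$\cS_q\cap([0,1)^2\times R)$ onto the first two coordinates. It is digital. Each planar box of area
$a$ contains $q|R|a+O(q^{o(1)})$ of its points, and each dyadic box of area $2^{-M}/|R|$ contains at
most one. So $\cS'$ is well spread, with $q'\sim q|R|=n^{\omega'+o(1)}$ points.

\textit{Step 2: a function vanishing at the knots.} If $l=0$, put $\varphi=1$. Otherwise fix a smooth
function supported in $[1/4,3/4]$ whose Haar coefficient of level one is nonzero. Let
$\varphi(x_3,\ldots,x_d)$ be its tensor power, rescaled to the box $\pi R$ and normalized in $L_2$.
Then $\|\varphi\|_m\le C|R|^{-m}$, and the projection of $\varphi$ onto level $(l+1,\ldots,l+1)$ has
norm at least $c$. Every knot at which $\varphi\ne0$ comes from a point of $\cS'$.

Apply Lemma~\ref{s:walsh} to $\cS'$ with $k_0=2\dim\cN_J+1$. Then apply Lemma~\ref{s:smooth} in two
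dimensions with $\beta=m$, taking as $z_i$ the first two coordinates of the corresponding knots. This
is allowed for small $\varepsilon$, because $\omega'<1/d$. We obtain a linear map
$g\mapsto F=f\varphi$, and $F$ vanishes at all the knots. By counting dimensions, we can choose $g$
with $\|g\|_0=1$ such that $F\in\cH_J$ and $F$ is $V$-orthogonal to $\cN_J$.

The two lemmas give $\|f-g\circ\pi^{-1}\|_0=o(1)$. So $\|P_jf\|_0\ge c$ for some $j$ with
$2^{|j|}=(q')^{1/2+o(1)}$. Using \eqref{jackson} for the first bound, we get
\[
\|F\|_t\ge(q')^{t/2-o(1)}|R|^{-t},\qquad
\|F\|_m\le(q')^{m-1/4+m\varepsilon+o(1)}|R|^{-m}.
\]
Since $q'/|R|\sim q$ and $2(m-t)=r(p-1)$,
\begin{equation}\label{ratio}
\|F\|_t^2/\|F\|_m^2\ge q^{-r(p-1)}(q')^{\chi-r\varepsilon-o(1)} .
\end{equation}

\textit{Step 3: the true function.} Let $\Lambda^2=\sum_{\rho_\nu>0}\rho_\nu^{2-p}F_\nu^2$. Since
$F_\nu=0$ when $\rho_\nu=0$, \eqref{scale} gives $\Lambda\ge c\|F\|_t$. Define
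\[
\eta_0=\Lambda^{-1}\sum_{\rho_\nu>0}\rho_\nu^{1-p}F_\nu\phi_\nu .
\]
Then $\eta_0\in\cC_p$ and $J(\eta_0,F)=\Lambda$. Every $\eta\in\cH_E$ has $J(\eta,F)=0$, so
$J(\eta-\eta_0)\ge\Lambda^2/J(F)$. With \eqref{ratio}, this proves \eqref{lower}, because
$\varepsilon$ is arbitrarily small and $\omega'$ is arbitrarily close to $\min(\omega,1/d)$.

Finally, $\mathcal{R}_n/\lambda=n^{-r(p-1)/(pr+1)+o(1)}$. So \eqref{lower} contradicts \eqref{simul}
whenever
\[
\max\bigl[\,\omega\{r(p-1)-\chi\},\ \omega r(p-1)-\chi/d\,\bigr]<\frac{r(p-1)}{pr+1}.
\]
Since $r(p-1)-\chi=(pr-1)/2$, this is the condition $\omega<\omega_d$. The last assertion of the
theorem follows from $\chi/\{r(p-1)\}=1-1/\kappa>0$.\qed

\end{document}
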